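# Barrier-Certified Random Exploration: Exponential Confinement and Optimal Uniform Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract**—Barrier-certified reinforcement learning collects data by drawing each control input uniformly from those that pass a discrete-time barrier certificate. This paper asks how well that rule covers the safe set, and how well any certified rule can. Let $\eta$ be the certificate parameter. If the agent is able to move away from the boundary, the uniform rule avoids a boundary layer for a time at least exponential in $1/\eta$. A fully actuated agent in a convex safe set collapses onto the centroid, and we find the exact escape exponent. We then show that the certificate does not force this behavior. On every convex body in $\mathbb R^d$, a certified trajectory can forget its initial state in $O(\sqrt d/\eta)$ steps while visiting states with arbitrarily small fixed bias. This order is optimal. At the cost of one logarithmic factor, every visited state can be made exactly uniform. Reversible certified walks may need $\Omega(d/\eta^2)$ steps.

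## I. Introduction

A reinforcement learning agent learns only about the states that it visits. When some states must be avoided, a control barrier function $B$ can restrict exploration through the certificate $B(x_{n+1})\ge(1-\eta)B(x_n)$ [2]. Ohnishi, Wang, Notomista and Egerstedt [1] replaced this condition by a convex constraint on the input, and their Algorithm 1 explores by sampling uniformly from the resulting convex set. Their analysis concerns safety and policy improvement. It does not describe the distribution of the visited states.

In this paper, we ask: *does barrier-certified random exploration explore the safe set, and how fast can certified exploration be made to do so?*

The answer to the first part is negative. The certificate limits motion toward the boundary but leaves motion away from it free. An agent reaches the boundary region only after a long run of inputs that nearly violate the certificate, and such runs are exponentially rare (Theorems IV.1 and IV.2). With $\eta=0.01$, a fully actuated agent started at the center of an interval typically remains in its middle half for more than $10^{30}$ steps.

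One remedy is to steer toward random targets. The learner also uses the samples collected on the way, however, and these overrepresent the interior. We therefore ask for trajectories that both sample the safe set uniformly and forget where they started. The optimal worst-case time is of order $\sqrt d/\eta$ (Theorems IV.3–IV.5). The construction rests on the fact that the certified successors of a set form a Minkowski combination. As a result, log-concave distributions can be moved at a speed independent of the dimension.

The upper bounds count time steps of a fully actuated agent with a known model. They establish that the exploration rules exist, but we do not claim that the rules can be computed efficiently in high dimension.

## II. Preliminaries

This section reviews related work and fixes the model. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. We fix $\eta\in(0,1)$ and put $\kappa:=-\log(1-\eta)$. The letters $c$ and $c_\epsilon$ denote positive constants that may change between occurrences. The former is universal, and the latter depends only on $\epsilon$.

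### A. Related Work

*1) Exploration under Safety Constraints:* Krasowski et al. [3] compare how projection, replacement and masking change the distribution of actions. Lerch, Dong and Abraham [4] optimize ergodic coverage subject to the certificate considered here, and observe numerically that coverage deteriorates as $\eta$ decreases. We are not aware of earlier results on the hitting times of the uniform rule or on the best coverage rate allowed by the certificate.

*2) Random Walks on Convex Bodies:* Dikin walks [5] also shorten their steps near the boundary. Weighted versions mix on polytopes in $\tilde O(d^2)$ steps from a warm start [6], and a recent proximal sampler needs a number of iterations nearly linear in the number of facets [7]. These results concern computation, whereas ours concern constrained motion, so the bounds are not directly comparable.

Chen, Lovász and Pak [8] characterize the acceleration available to finite chains with memory in terms of multicommodity flows. Apers, Sarlette and Ticozzi [9] examine which requirements limit such acceleration. Our problem is a flow problem of this kind, and we determine its worst-case order over all convex bodies.

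*3) Sources of the Techniques:* The volume estimate in Theorem IV.1 is the one used for pure adaptive search [10]. Theorem IV.2 applies standard large-deviation arguments (cf. [11], [12]). Decomposing a law into posteriors is the idea behind stochastic localization [13], and schedules with about $\sqrt d$ overlapping stages are familiar from annealing [14]. We also use the heat-flow transport of Kim and Milman [15] and Ball's Markov type inequality [16]. Inequality (III.1) plays the role of Lovász's cross-ratio isoperimetry [17].

### B. System Model

We consider the dynamics
$$x_{n+1}=x_n+f(x_n)+g(x_n)u_n,\qquad x_n\in\mathbb R^d,\quad u_n\in\mathcal U\subset\mathbb R^m .$$
Except in Theorem IV.1, the safe set $\mathcal C=\{x: B_i(x)\ge0\ \forall i\}$ is a convex body described by affine barrier functions. Finitely many suffice for a polytope. We denote the uniform law on $\mathcal C$ by $\lambda$.

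For $A\subset\mathcal C$, define
$$A^\eta:=(1-\eta)A+\eta\,\mathcal C .$$
Convexity gives $A\subset A^{\eta'}\subset A^\eta\subset\mathcal C$ for $\eta'\le\eta$. Since
$$B_i(y)-(1-\eta)B_i(x)=\eta B_i\big((y-(1-\eta)x)/\eta\big),$$
all the certificates hold if and only if
$$x_{n+1}\in\{x_n\}^\eta. \tag{II.1}$$
We assume full actuation: $g(x)$ is invertible, and every point of $\{x\}^\eta$ is reached by an admissible input. The uniform rule then becomes
$$x_{n+1}=(1-\eta)x_n+\eta\,\xi_n,\qquad \xi_n\ \text{i.i.d. with law }\lambda, \tag{II.2}$$
whatever $f$ and $g$ are.

**Definition II.1.** A *certified trajectory* of length $T$ is a random sequence $x_0,\dots,x_T$ in $\mathcal C$ that satisfies (II.1) almost surely. It is *$\epsilon$-mixing* if
$$\mathrm{TV}\big(\mathrm{law}(x_0,x_T),\lambda\otimes\lambda\big)\le\epsilon .$$
Its *bias* is $\mathrm{KL}(\bar\nu\,\|\,\lambda)$, where $\bar\nu:=\frac1{T+1}\sum_{n=0}^T\mathrm{law}(x_n)$.

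The agent may use memory. A uniform initial state is inexpensive, since from any point an independent uniform target can be reached within $k$ steps with probability at least $1-d(1-\eta)^k$.

## III. Uniform Exploration Framework

Our explorer draws a hidden variable $Z$ that determines a uniform target $X\in\mathcal C$. Given $Z$, the law of the state contracts gradually from nearly $\lambda$ to a small neighborhood of $X$. The intermediate laws are built from posteriors under the prior $\lambda$, and a posterior averages to its prior. This keeps the unconditional law uniform, or nearly so.

### A. Moving Distributions by Certified Steps

**Definition III.1.** Let $\gamma\in(0,1]$. A law $\nu$ on $\mathcal C$ is *$\gamma$-expanding* if, for every compact $A\subset\mathcal C$,
$$\nu(A^\eta)\ge\nu(A)+\gamma\eta\,\nu(A)\big(1-\nu(A)\big).$$

Every law with a log-concave density on $\mathcal C$ is $1$-expanding. Indeed, with $a=\nu(A)$, Prékopa's inequality gives
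$$\nu(A^\eta)\ge a^{1-\eta}\ge a+\eta a(1-a). \tag{III.1}$$
The next proposition shows that the agent can traverse a sequence of overlapping expanding laws, spending $O(1/(\gamma\eta))$ steps on each.

**Proposition III.1.** Let $Z$ be a random vector, and let $\nu_0,\nu_1,\dots$ be $\gamma$-expanding laws that depend measurably on $Z$ and satisfy $\mathrm{TV}(\nu_j,\nu_{j+1})\le1/2$. Put $\tau:=\gamma\eta/7$. Independently of $Z$, let $\mathbb P(J_0=j)=2^{-j-1}$ for $j\ge0$, and let $(J_n)$ have independent Bernoulli($\tau$) increments. Then there is a certified trajectory such that, for every $n$, the law of $x_n$ given $Z$ is
$$p_n:=\sum_{j\ge0}\mathbb P(J_n=j)\,\nu_j .$$

*Proof:* See Appendix B.

### B. Removing the Remaining Dependence

When the agent is close to $X$, its small offset from $X$ may still reveal $x_0$. A short final phase removes this dependence. Our problem is affine invariant, so by John's theorem we may assume
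$$\mathbb B\subset\mathcal C\subset d\,\mathbb B. \tag{III.2}$$

**Proposition III.2.** Assume (III.2), and let $0<\delta\le1/5$. Let $x_0,\dots,x_n$ be certified, and let $X$ be a function of $Z$ with law $\lambda$. Suppose that
$$\mathrm{TV}\big(\mathrm{law}(Z,x_0),\mathrm{law}(Z)\otimes\lambda\big)\le\delta,\qquad \mathbb P\big(|x_n-X|>\delta^2/d^2\big)\le\delta .$$
Then $\lceil1/\eta\rceil$ further certified steps make the trajectory $5\delta$-mixing. The law of each added state is the image of $\mathrm{law}(x_n)$ under a Markov kernel preserving $\lambda$.

*Proof:* See Appendix C.

## IV. Analysis of Barrier-certified Exploration

We first analyze the uniform rule, and then the framework of Section III.

### A. Confinement under Uniformly Random Inputs

The first result requires neither full actuation nor a convex safe set.

**Assumption IV.1.** At each time $n$, the past determines a nonempty compact convex set $\mathcal S_n\subset\mathbb R^m$ and a continuous concave function $s_n:\mathcal S_n\to[0,\infty)$ with the following properties.

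1. Uniform inputs: given the past, $u_n$ is uniform on $\mathcal S_n$.
2. Certified slack: $B(x_{n+1})\ge(1-\eta)B(x_n)+s_n(u_n)$.
3. Inward authority: for fixed $b,\varsigma>0$, we have $\max s_n\ge\varsigma$ whenever $B(x_n)\le b$.

*Remark IV.1 (On Assumption IV.1).* Under the hypotheses of [1, Theorem IV.4], item 2 holds with
$$s_n(u)=\nabla B(x_n)^{\mathsf T}v-\tfrac{L_B}2|v|^2+\eta B(x_n)-\varrho_1,\qquad v=\hat f_n(x_n)+\hat g_n(x_n)u .$$
Here $\hat f_n,\hat g_n$ form the learned model, $L_B$ is the Lipschitz constant of $\nabla B$, and $\varrho_1$ is the margin for model error. The set sampled in [1] is $\{u\in\mathcal U:s_n(u)\ge0\}$.

**Theorem IV.1.** Under Assumption IV.1, let $B(x_0)\ge b>w>0$, and suppose that $k:=\lfloor\log(b/w)/\kappa\rfloor\ge1$. Then, for every $N$,
$$\mathbb P\Big(\min_{n\le N}B(x_n)\le w\Big)\le N\left(\frac{e\,m\sqrt{bw}}{\varsigma\,k}\right)^{k}.$$

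*Proof:* See Appendix D.

For fixed $m,b,w,\varsigma$, entering $\{B\le w\}$ therefore takes time $\exp(\Omega(\eta^{-1}\log\eta^{-1}))$. In (II.2), opposing barriers reduce the available slack to order $\eta$. There, confinement extends over the whole safe set, and its exponent can be computed.

**Theorem IV.2.** Consider (II.2), started at the centroid of $\mathcal C$, which we take to be $0$. Define
$$\Lambda(\theta):=\log\int e^{\theta^{\mathsf T}x}\,d\lambda,\qquad \Gamma(\theta):=\int_0^1\Lambda(t\theta)\frac{dt}t,\qquad \Gamma^*(x):=\sup_\theta\big[\theta^{\mathsf T}x-\Gamma(\theta)\big].$$
Let $H_A$ be the hitting time of a nonempty open convex set $A\subset\mathcal C$ with $0\notin\bar A$. Then
$$\lim_{\eta\to0}\eta\log\mathbb E H_A=\inf_A\Gamma^*\in(0,\infty).$$

*Proof:* See Appendix E.

### B. Fast Uniform Exploration

The following two theorems are our main results. Both hold for every convex body $\mathcal C\subset\mathbb R^d$ and all $\eta,\epsilon\in(0,1)$.

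**Theorem IV.3.** There is an $\epsilon$-mixing certified trajectory of length
$$T\le\frac{80\sqrt d}{\eta}\log\frac{8d}\epsilon$$
in which every state has law exactly $\lambda$.

*Proof:* See Appendix F.

That construction uses Gaussian observations of the target, and the logarithm counts their scales. We can remove it by using noise that is itself uniform on $\mathcal C$. The costs of the scales then form a geometric series, although the schedule becomes random and introduces some bias.

**Theorem IV.4.** There is an $\epsilon$-mixing certified trajectory with bias at most $\epsilon$ and length $T\le c_\epsilon\sqrt d/\eta$.

*Proof:* See Appendix G.

*Remark IV.2 (On Theorems IV.3 and IV.4).* A step satisfying (II.1) passes the certificate of every concave function that is nonnegative on $\mathcal C$. Both upper bounds therefore hold for arbitrary concave barrier functions. If input limits allow only $\{x\}^{\eta'}$ to be reached, with $\eta'<\eta$, they hold with $\eta'$ in place of $\eta$.

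### C. Optimality

**Theorem IV.5.** Let $\eta\le1/2$ and $\epsilon\le1/4$. Consider an $\epsilon$-mixing certified trajectory of length $T$ and bias $D$.

(a) For every $\mathcal C$, we have $T\ge\frac1{2\eta}\log\frac d{2\epsilon}$.

Suppose further that $d\ge32$, $\mathcal C=-\mathcal C$ and $(1-1/d)\mathbb B\subset\mathcal C\subset\mathbb B$. This includes suitable polytopes.

(b) We have $T\ge\frac1\eta\Big(\frac14\sqrt{\frac d{D+3}}-1\Big)$.

(c) If the trajectory is a stationary Markov chain that is reversible with respect to $\lambda$, then $T\ge d/(32\eta^2)$.

*Proof:* See Appendix H.

Theorems IV.4 and IV.5 together answer the second part of our question.

**Corollary IV.1.** Fix $\epsilon\in(0,1/4]$. For $\eta\le1/2$, the shortest $\epsilon$-mixing certified trajectory with bias at most $\epsilon$ has length $\Theta(\sqrt d/\eta)$ on the worst convex body in $\mathbb R^d$.

## V. Examples

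The figures in this section are calculated bounds, not simulation results.

### A. An Interval

Take $\mathcal C=[-3,3]$ and $\eta=0.01$. These are the values in the quadrotor study of [1], although that vehicle is underactuated and (II.2) does not describe it.

Since $\Lambda(\theta)\le3\theta^2/2$, the state of (II.2) started at $0$ is sub-Gaussian with variance proxy $3\eta/(2-\eta)$. Hence
$$\mathbb P(|x_n|\ge1.5)\le2e^{-74.6}<10^{-32}.$$
With probability at least $0.99$, the uniform rule does not leave the middle half in $10^{30}$ steps. Under Theorem IV.3, each state lies outside the middle half with probability $1/2$, and $0.01$-mixing takes fewer than $54{,}000$ steps.

### B. Boxes

On a box, (II.1) separates into coordinates. Running $d$ independent one-dimensional trajectories from Theorem IV.3, each with accuracy $\epsilon/d$, gives exactly uniform states and $T\le80\eta^{-1}\log(8d/\epsilon)$. This matches Theorem IV.5(a). Up to constants, boxes are thus the easiest safe sets to explore, and balls are the hardest.

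## VI. Conclusion

Sampling certified inputs uniformly does not sample safe states uniformly, and it leaves large regions unvisited for exponentially long times. For fully actuated agents in convex safe sets, the optimal worst-case cost of nearly unbiased exploration is instead of order $\sqrt d/\eta$. We have not determined whether exact uniformity requires the factor $\log d$ in Theorem IV.3. Efficient computation of the transitions, and upper bounds for underactuated agents, also remain open.

## Appendix A: Results Used in the Proofs

**(F1)** (Prékopa [18].) A law $\mu$ with a log-concave density satisfies $\mu((1-t)A+tA')\ge\mu(A)^{1-t}\mu(A')^t$ for compact $A,A'$ and $t\in(0,1)$. The volumes of parallel sections of a convex set are log-concave.

**(F2)** (Brascamp–Lieb [19].) If $\mu$ is $N(y,\sigma^2I)$ conditioned on a convex body, then $\mathrm{Var}_\mu\varphi\le\sigma^2\mathbb E_\mu|\nabla\varphi|^2$ for smooth $\varphi$. In particular, $\mathrm{Cov}(\mu)\preceq\sigma^2I$.

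**(F3)** (Nguyen and Wang; see [20].) If $\mu$ has log-concave density $e^{-V}$ on $\mathbb R^d$, then $\mathrm{Var}_\mu V\le d$.

**(F4)** (Strassen [21, Theorem 11].) Let $\mathcal R$ be a closed relation on a Polish space. If $\mu(A)\le\mu'(\mathcal R(A))$ for every compact $A$, then the laws $\mu,\mu'$ have a coupling supported on $\mathcal R$.

**(F5)** (Gärtner–Ellis [12, Theorem 2.3.6].) Suppose that $\eta\log\mathbb E e^{\theta^{\mathsf T}W_\eta/\eta}$ converges for all $\theta$, as $\eta\to0$, to a finite differentiable function $\Gamma$. Then $\liminf\eta\log\mathbb P(W_\eta\in A)\ge-\inf_A\Gamma^*$ for open $A$.

## Appendix B: Proof of Proposition III.1

Fix $n$ and $Z$. Put $w_j=\mathbb P(J_n=j)$ and $w_j'=\mathbb P(J_{n+1}=j)=(1-\tau)w_j+\tau w_{j-1}$. The inequalities $w_{j-1}\le2w_j$ hold at $n=0$ and are preserved by this recursion.

For compact $A\subset\mathcal C$, put $a_j=\nu_j(A)$ and $v_j=a_j(1-a_j)$. All $a,a'\in[0,1]$ satisfy
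$$|a-a'|\le a(1-a')+a'(1-a)=a(1-a)+a'(1-a')+(a-a')^2 .$$
Since $|a_j-a_{j+1}|\le1/2$, it follows that $|a_j-a_{j+1}|\le2(v_j+v_{j+1})$. Therefore
$$p_n(A)-p_{n+1}(A)=\tau\sum_jw_j(a_j-a_{j+1})\le2\tau\sum_j(w_j+w_{j-1})v_j\le6\tau\sum_jw_jv_j .$$
Expansion and $\tau\le1/7$ give
$$p_{n+1}(A^\eta)-p_{n+1}(A)\ge7\tau\sum_jw'_jv_j\ge7\tau(1-\tau)\sum_jw_jv_j\ge6\tau\sum_jw_jv_j .$$
Thus $p_n(A)\le p_{n+1}(A^\eta)$.

Now relate $(z,x)$ to $(z',x')$ when $z'=z$ and $x'\in\{x\}^\eta$. This relation is closed. Integrating the last inequality over the sections of a compact set verifies the hypothesis of (F4) for the joint laws $\mathrm{law}(Z)(dz)\,p_n(dx)$ and $\mathrm{law}(Z)(dz)\,p_{n+1}(dx)$. Disintegrating the resulting couplings gives the transition kernels of a Markov chain $(Z,x_n)$ with the required properties. ∎

## Appendix C: Proof of Proposition III.2

Draw an independent, uniformly shifted grid of cubes with side $h=\delta/d^{3/2}$. Call a cube $Q$ *deep* if $Q+h\sqrt d\,\mathbb B\subset\mathcal C$. If the cube containing $x_n$ is not deep, the agent stays still.

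Otherwise, the agent draws a velocity uniformly from $[-h,h]^d$ and follows the billiard path in its cube for one unit of time, sampled in $\lceil1/\eta\rceil$ equal steps. Each step has length at most $\eta h\sqrt d$, so it is certified.

Unfolding each coordinate to a circle of length $2h$ turns the billiard into a translation by a symmetric random vector. Hence the motion preserves the uniform law on the cube at every time, and its endpoint is uniform on the cube whatever the starting point. The kernels therefore preserve $\lambda$.

Let $X'$ be the endpoint of the same procedure started at $X$. It has law $\lambda$ and depends only on $Z$ and fresh randomness, so $\mathrm{TV}(\mathrm{law}(x_0,X'),\lambda\otimes\lambda)\le\delta$. We can couple $X'$ to equal the agent's endpoint whenever $x_n$ and $X$ lie in the same deep cube.

The probability that they lie in different cubes is at most $\delta+\sqrt d\,\delta^2/(d^2h)=2\delta$. By (III.2), the cube of $X$ is deep if $X\in(1-2h\sqrt d)\mathcal C$, which fails with probability at most $2hd^{3/2}=2\delta$. The errors sum to $5\delta$. ∎

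## Appendix D: Proof of Theorem IV.1

Suppose that $B(x_n)\le b$, and let $u^*$ maximize $s_n$. For $t\in[0,1]$, concavity gives $s_n\ge t\varsigma$ on $tu^*+(1-t)\mathcal S_n$. This set has conditional probability at least $(1-t)^m$. By the randomized quantile transform, we may therefore adjoin i.i.d. variables $\beta_n$ with $\mathbb P(\beta_n\ge t)=(1-t)^m$ such that $s_n(u_n)\ge\varsigma\beta_n$ whenever $B(x_n)\le b$.

All $B(x_n)$ are positive, and $B(x_n)\ge(1-\eta)^nb>w$ for $n<k$. If $n\ge k$ and $B(x_n)\le w$, then $B(x_{n-j})\le(1-\eta)^{-j}w\le b$ for $1\le j\le k$. Iterating item 2 of the assumption gives
$$\varsigma\sum_{j=0}^{k-1}(1-\eta)^j\beta_{n-1-j}\le w .$$
This confines $k$ of the variables to a simplex. Each has density at most $m$, so
$$\mathbb P(B(x_n)\le w)\le\frac{(mw/\varsigma)^k}{k!}(1-\eta)^{-k(k-1)/2}\le\left(\frac{e\,mw}{\varsigma k}\sqrt{\frac bw}\right)^k .$$
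A union bound completes the proof. ∎

## Appendix E: Proof of Theorem IV.2

Since $\lambda$ is centered, $\Lambda\ge0$. Also, $\Gamma$ is smooth and convex, with $\Gamma(\theta)=O(|\theta|^2)$ near $0$. Thus $\Gamma^*>0$ away from $0$, and $\min_{\bar A}\Gamma^*>0$ by lower semicontinuity.

For $z\in\mathcal C$ and $t\in(0,1)$, Jensen's inequality on $(1-t)z+t\mathcal C$ gives $\Lambda(\theta)\ge(1-t)\theta^{\mathsf T}z+d\log t$. Using this on the part $[t,1]$ of the integral defining $\Gamma$ yields $\Gamma^*((1-t)^2z)\le d\log^2t$. Hence $\Gamma^*$ is finite on $A$, and convexity gives $\inf_A\Gamma^*=\min_{\bar A}\Gamma^*$.

For any deterministic $x_0\in\mathcal C$,
$$\eta\log\mathbb Ee^{\theta^{\mathsf T}x_n/\eta}=(1-\eta)^n\theta^{\mathsf T}x_0+\eta\sum_{j<n}\Lambda\big((1-\eta)^j\theta\big). \tag{E.1}$$
With $n=\infty$, the last term is a Riemann sum for $\Gamma(\theta)$, and its terms are nonnegative. For $x_0=0$, Chernoff's bound therefore gives
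$$\limsup_{\eta\to0}\eta\log\sup_n\mathbb P(x_n\in A)\le-\sup_\theta\min_{x\in\bar A}\big[\theta^{\mathsf T}x-\Gamma(\theta)\big]=-\min_{\bar A}\Gamma^* .$$
The equality is the minimax theorem. If $\mathbb P(x_n\in A)\le p$ for all $n$, a union bound gives $\mathbb EH_A\ge1/(4p)$. This proves the lower bound.

For $n=\lceil\eta^{-2}\rceil$, (E.1) converges to $\Gamma(\theta)$ for every choice of starting points, even if they depend on $\eta$. By (F5), $\mathbb P(x_n\in A)\ge\exp(-(\inf_A\Gamma^*+o(1))/\eta)$ uniformly in the starting point. Applying this to successive blocks of $n$ steps proves the upper bound. ∎

## Appendix F: Proof of Theorem IV.3

Assume (III.2), and put $\delta=\epsilon/5$.

*Step 1: A path of posteriors.* Let $\xi\sim\lambda$ and $W\sim N(0,I)$ be independent, and write $\sigma=e^s$. Let $q_s$ be the density of $\xi+\sigma W$. Let $\mu_{s,y}$ be the law of $\xi$ given $\xi+\sigma W=y$, and let $\bar x(s,y)$ be its mean. This law is $N(y,\sigma^2I)$ conditioned on $\mathcal C$.

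Since $\nabla\log q_s=(\bar x-y)/\sigma^2$, the heat equation reads
$$\partial_sq_s=\sigma^2\Delta q_s=-\mathrm{div}\big(q_s\,(y-\bar x)\big).$$
The field $y-\bar x$ is smooth. It is $1$-Lipschitz in $y$ by (F2), because $\nabla_y\bar x=\mathrm{Cov}(\mu_{s,y})/\sigma^2$.

Put $s_0=\log(3d/\delta)$, draw $Z\sim q_{s_0}$, and solve
$$\frac{dY_s}{ds}=Y_s-\bar x(s,Y_s),\qquad Y_{s_0}=Z,\qquad s\le s_0 .$$
By the continuity equation, $Y_s\sim q_s$. Hence $\mu_s:=\mu_{s,Y_s}$ satisfies $\mathbb E\mu_s=\lambda$.

Jensen's inequality gives $\mathbb E|dY_s/ds|\le e^s\sqrt d$. Consequently $X:=\lim_{s\to-\infty}Y_s$ exists almost surely, has law $\lambda$, and satisfies $\mathbb E|Y_s-X|\le e^s\sqrt d$.

*Step 2: A speed bound for every $Z$.* The density of $\mu_s$ on $\mathcal C$ is proportional to $e^{-V_s}$, where $V_s(x)=|x-Y_s|^2/(2\sigma^2)$. Along the flow,
$$-\partial_sV_s(x)=\frac{(x-Y_s)^{\mathsf T}(x-\bar x)}{\sigma^2}=V_s(x)+\frac{|x-\bar x|^2}{2\sigma^2}-\frac{|Y_s-\bar x|^2}{2\sigma^2}.$$
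Under $\mu_s$, the first term has variance at most $d$ by (F3). The second has variance at most $\mathrm{tr}\,\mathrm{Cov}(\mu_s)/\sigma^2\le d$ by (F2). The third does not depend on $x$. Thus, for every Borel set $A$,
$$\Big|\frac d{ds}\mu_s(A)\Big|=\big|\mathrm{Cov}_{\mu_s}(\mathbf 1_A,\partial_sV_s)\big|\le\tfrac12\cdot2\sqrt d=\sqrt d .$$

Put $\alpha=1/(2\sqrt d)$, $s_j=s_0-\alpha j$, $\sigma_j=e^{s_j}$ and $\nu_j=\mu_{s_j}$. Proposition III.1 applies with $\gamma=1$. Every $x_n$ has law $\mathbb Ep_n=\lambda$.

*Step 3: The endpoints.* Two Gaussians with covariance $\sigma_j^2I$ and means in $\mathcal C$ are at TV distance at most $2d/(\sqrt{2\pi}\sigma_j)\le d/\sigma_j$. The joint law of $(\xi,\xi+\sigma_jW)$ is therefore within $d/\sigma_j$ of the product of its marginals. Equivalently, $\mathbb E\,\mathrm{TV}(\nu_j,\lambda)\le d/\sigma_j$. Hence
$$\mathbb E\,\mathrm{TV}(p_0,\lambda)\le\frac d{\sigma_0}\sum_j2^{-j-1}e^{j/2}\le\frac{3d}{\sigma_0}=\delta .$$
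This is the first hypothesis of Proposition III.2.

A sample from $\nu_j$ has expected distance at most $\sigma_j\sqrt d$ from $Y_{s_j}$. Using $1-e^{-\alpha}\ge3\alpha/4$ and $\tau=\eta/7$, we obtain
$$\mathbb E|x_n-X|\le2\sqrt d\;\mathbb E\sigma_{J_n}\le2\sqrt d\,\sigma_0\big(1-\tau(1-e^{-\alpha})\big)^n\le\frac{6d^{3/2}}\delta\,e^{-n\eta/(19\sqrt d)} .$$
Since $6d^{7/2}/\delta^4\le(8d/\epsilon)^4$, the right side is at most $\delta^3/d^2$ for $n=\lceil76\sqrt d\,\eta^{-1}\log(8d/\epsilon)\rceil$. Markov's inequality gives the second hypothesis. Proposition III.2 completes the trajectory with uniform states, and $T=n+\lceil1/\eta\rceil$ satisfies the stated bound. ∎

## Appendix G: Proof of Theorem IV.4

Assume (III.2). Put
$$\delta=\epsilon/5,\qquad S=1+\log(2d^3/\delta^2),\qquad L=\sqrt d+S .$$
For a measure $\nu\ll\lambda$, let $\|\nu\|$ be the $L^{3/2}(\lambda)$ norm of its density.

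*Step 1: Posteriors and their volumes.* Let $Z=(X,G)$ consist of two independent uniform points of $\mathcal C$. We may assume that both are interior. Let $\mu_\sigma$ be uniform on
$$K_\sigma:=\mathcal C\cap\big(X+\sigma(G-\mathcal C)\big).$$
This is the law of $X$ given $Y=X+\sigma G$, so $\mathbb E\mu_\sigma=\lambda$ for each fixed $\sigma>0$.

For $t>0$, define
$$F_+(t)=\log\lambda(K_t),\qquad F_-(t)=\log\big(t^d\lambda(K_{1/t})\big).$$
Normalize volume so that $\mathcal C$ has volume one. These functions are then the log-volumes of the sections of the convex sets
$$\Omega_+=\{(x,t):x\in K_t\},\qquad\Omega_-=\{(v,t):v\in t(\mathcal C-X)\cap(G-\mathcal C)\}.$$
They are nonpositive and, by (F1), concave. Hence they are nondecreasing.

The density of $Y$, evaluated at $Y$, is $\sigma^{-d}\lambda(K_\sigma)$. Its entropy is at most $d\log(1+\sigma)$, because $Y\in(1+\sigma)\mathcal C$. Taking $\sigma=t$ and $\sigma=1/t$ gives
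$$\mathbb E|F_\pm(t)|\le d\log(1+1/t)\le d/t .$$

Consider the measures $-tF_\pm''(dt)$ on $[1/e,\infty)$, and let $M$ be the sum of their images under $t\mapsto\pm\log t$. Concavity bounds the one-sided derivatives of $F_\pm$ at $t$ by $2|F_\pm(t/2)|/t$. Each of the two measures therefore gives $[t,e^3t]$ mass at most $2e^3|F_\pm(t/2)|$. It follows that
$$\mathbb E\,M([k-1,k+2])\le c\,d\,e^{-|k|},\qquad k\in\mathbb Z. \tag{G.1}$$

*Step 2: An adaptive schedule.* Define
$$\bar r(s)=\min\{1/10,\ e^{|s|/2}/\sqrt d\},\qquad r(s)=\sup\{\ell\in[0,\bar r(s)]:\ \ell\,M([s-\ell,s+\ell])\le1\}.$$
The function $r$ is positive. It is also $1$-Lipschitz, because if $\ell$ is admissible at $s$, then $\ell-|s-s'|$ is admissible at $s'$ whenever it is nonnegative.

Set $s_0=S$, $r_j=r(s_j)$ and $s_{j+1}=s_j-r_j/10$. Stop at the first $N$ with $s_N\le-S$, which is finite by continuity and positivity of $r$. For $0\le j\le N$, put
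$$I_j=[s_j-r_j/2,\ s_j+r_j/2],\qquad\nu_j=\frac1{r_j}\int_{I_j}\mu_{e^u}\,du .$$
We have $0.9r_j\le r_{j+1}\le1.1r_j$ and $|I_j\cap I_{j+1}|\ge0.85r_j$. Hence $\mathrm{TV}(\nu_j,\nu_{j+1})\le1/2$.

*Step 3: Each $\nu_j$ is $\frac1{128}$-expanding.* Choose the sign $+$ if $s_j\ge0$, and $-$ otherwise. As $u$ ranges over $I_j$, the variable $t=e^{\pm u}$ ranges over an interval $[t_1,t_2]\subset[1/e,\infty)$ with $t_2=e^{r_j}t_1$. Let $\Omega$ be the part of $\Omega_\pm$ above this interval. Define $\pi(x,t)=x$ for the sign $+$, and $\pi(v,t)=X+v/t$ for the sign $-$. Then $\nu_j$ is the image under $\pi$ of the law $\hat\nu$ on $\Omega$ with density proportional to $e^{-F_\pm(t)}/t$.

Let $\chi$ be the chord of $F_\pm$ over $[t_1,t_2]$. By concavity and the definition of $r_j$,
$$0\le F_\pm-\chi\le\frac{t_2-t_1}4\,(-F_\pm'')([t_1,t_2])\le\frac{r_j}2M(I_j)\le1 .$$
Let $\hat\mu$ be the log-concave law on $\Omega$ with density proportional to $e^{-\chi(t)}$. The logarithm of $d\hat\nu/d\hat\mu$ has oscillation at most $1.1$, so $1/4\le d\hat\nu/d\hat\mu\le4$.

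For compact $A\subset\mathcal C$, put $\hat A=\Omega\cap\pi^{-1}(A)$ and $\hat A'=(1-\eta/2)\hat A+(\eta/2)\Omega$. Applying (III.1) in $\Omega$ gives
$$\hat\nu(\hat A'\setminus\hat A)\ge\frac\eta8\,\hat\mu(\hat A)\big(1-\hat\mu(\hat A)\big)\ge\frac\eta{128}\,\nu_j(A)\big(1-\nu_j(A)\big).$$
It remains to check that $\pi(\hat A')\subset A^\eta$. For the sign $+$, this follows from linearity. For the sign $-$, take a convex combination of points at heights $t,t'$, with weight $\theta$ on the second. The map $\pi$ sends it to the combination of their images with weight $\theta t'/((1-\theta)t+\theta t')\le2\theta$. Taking $\theta=\eta/2$ proves the inclusion.

*Step 4: The total occupation.* Fix $k\in\mathbb Z$, let $u$ be uniform on $[k,k+1]$ and independent of $Z$, and put $\rho_k=\min_{[k,k+1]}\bar r$. If $r(u)<\ell\le\rho_k$, then $\ell M([u-\ell,u+\ell])>1$. Markov's inequality, Fubini's theorem and (G.1) give
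$$\mathbb P(r(u)<\ell)\le2\ell^2\,\mathbb EM([k-1,k+2])\le c\,(\ell/\rho_k)^2 .$$
Hence $\mathbb E\,r(u)^{-3/2}\le c\rho_k^{-3/2}$.

Given $(Z,u)$, draw $x\sim\mu_{e^u}$. Then $x\sim\lambda$, and the measure $\mathbb E[\mu_{e^u}/r(u)]$ has density $\mathbb E[1/r(u)\mid x]$. Conditional Jensen's inequality yields
$$\Big\|\,\mathbb E\int_k^{k+1}\frac{\mu_{e^u}}{r(u)}\,du\,\Big\|\le\frac c{\rho_k}\le c\big(1+\sqrt d\,e^{-|k|/2}\big). \tag{G.2}$$

If $u\in I_j$, the Lipschitz property gives $\frac23r(u)\le r_j\le2r(u)$. The corresponding points $s_j$ lie within $r(u)$ of $u$ and are $r(u)/15$-separated, so there are at most $31$ of them. Thus $\sum_j\mathbf 1_{I_j}(u)/r_j\le47/r(u)$.

All the intervals lie in $[-S-1,S+1]$, and $I_N\subset[-S-1,-S+1]$. Summing (G.2) gives
$$\Big\|\,\mathbb E\sum_{j\le N}\nu_j\Big\|\le cL,\qquad\|\mathbb E\nu_N\|\le c. \tag{G.3}$$
In particular, $\mathbb E(N+1)\le cL$.

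*Step 5: The trajectory.* The event $\mathcal E=\{G\in(1-\delta/(2d))\mathcal C\}$ has probability at least $1-\delta/2$. On $\mathcal E$, we have $G-\mathcal C\supset(\delta/(2d))\mathbb B$. Hence $K_\sigma=\mathcal C$ for $\sigma\ge e^{S-1}$, and $\nu_0=\lambda$. Moreover, $\nu_N$ is supported within distance $2de^{1-S}=\delta^2/d^2$ of $X$.

Choose an integer $R\le c_\epsilon L$ such that both $2^{-R}$ and $2^{-R}\|\mathbb E\sum_{j\le N}\nu_j\|$ are at most $\delta$. On $\mathcal E$, use the sequence consisting of $R$ copies of $\lambda$, then $\nu_0,\dots,\nu_N$, and then $\nu_N$ repeated forever. Off $\mathcal E$, use the constant sequence $\lambda$. Apply Proposition III.1 with $\gamma=1/128$.

Since $\mathrm{TV}(p_0,\lambda)\le2^{-R}$, the first hypothesis of Proposition III.2 holds. Since $p_0\le\lambda+2^{-R}\sum_{j\le N}\nu_j$, we also have
$$\|\mathrm{law}(x_0)\|\le1+\delta. \tag{G.4}$$
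Take $n=\lceil c_\epsilon L/\tau\rceil$ with $c_\epsilon\ge1$ sufficiently large. Markov's inequality for $N$ and Chebyshev's inequality for $J_n$ give $\mathbb P(J_n<R+N)\le\delta/2$. The second hypothesis follows, and Proposition III.2 gives an $\epsilon$-mixing trajectory.

*Step 6: The bias.* The process $(J_i)$ spends expected time at most $1/\tau$ at each index. Therefore
$$\sum_{i\le n}p_i\le(n+1)(\lambda+\nu_N)+\frac1\tau\sum_{j\le N}\nu_j,\qquad p_n\le\lambda+\sum_{j\le N}\nu_j .$$
Kernels preserving $\lambda$ do not increase $\|\cdot\|$, and the final phase has at most $1/\tau$ steps. By (G.3), the sum of the laws of all the states has norm at most $cn$.

Finally, let the agent wait at $x_0$ for $Kn$ steps before starting, where $K=\lceil c/\delta\rceil$. Waiting is certified and does not change the endpoints. By (G.4), the new trajectory satisfies $\|\bar\nu\|\le1+\delta+c/K$, which is at most $1+3\delta/2$ for a suitable constant in $K$. Jensen's inequality gives
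$$\mathrm{KL}(\bar\nu\,\|\,\lambda)\le2\log\int\Big(\frac{d\bar\nu}{d\lambda}\Big)^{3/2}d\lambda=3\log\|\bar\nu\|\le\epsilon .$$
The total length is at most $c_\epsilon L/\eta\le c_\epsilon\sqrt d/\eta$. ∎

## Appendix H: Proof of Theorem IV.5

(a) Put $q=(1-\eta)^T$. Iterating (II.1) gives $x_T\in qx_0+(1-q)\mathcal C$. Under $\lambda\otimes\lambda$, this event has probability $(1-q)^d$. Hence $1-\epsilon\le e^{-qd}$, so $qd\le2\epsilon$. The claim follows from $\kappa\le2\eta$.

(b) Put $\phi(x)=1-|x|^2$ and $\phi_n=\phi(x_n)$. Under the uniform law on $\mathbb B$, we have $\mathbb P(\phi>t)\le e^{-dt/2}$. The law $\lambda$ is at most four times that law. Therefore $\mathbb E_\lambda\phi\le8/d\le1/4$ and $\mathbb E_\lambda e^{d\phi/4}\le8$. The variational inequality for relative entropy then gives
$$\max\{\mathbb E_{\bar\nu}\phi,\ \mathbb E_\lambda\phi\}\le\bar\phi:=4(D+3)/d .$$

Write $x_{n+1}=(1-\eta)x_n+\eta\xi$ with $|\xi|\le1$. The identity
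$$|x_{n+1}|^2=(1-\eta)|x_n|^2+\eta|\xi|^2-\tfrac{1-\eta}\eta|x_{n+1}-x_n|^2$$
implies
$$|x_{n+1}-x_n|^2\le2\eta\big(\phi_{n+1}-(1-\eta)\phi_n\big). \tag{H.1}$$
Summing and applying the Cauchy–Schwarz inequality gives
$$|x_T-x_0|^2\le2\eta T\Big(\phi_T+\eta\sum_{n=0}^T\phi_n\Big). \tag{H.2}$$

Couple $(x_0,x_T)$ with an independent uniform pair so that they agree on an event $\mathcal E$ of probability at least $3/4$. Then $\mathbb E[\phi_T;\mathcal E]\le\bar\phi$. Since $\lambda$ is centered and $\mathcal C$ has diameter at most $2$,
$$\mathbb E\big[|x_T-x_0|^2;\mathcal E\big]\ge2(1-\mathbb E_\lambda\phi)-1\ge\tfrac12 . \tag{H.3}$$
Integrating (H.2) over $\mathcal E$ yields
$$\tfrac12\le2\eta T\big(1+\eta(T+1)\big)\bar\phi\le2(\eta T+1)^2\,\bar\phi,$$
which proves (b).

(c) By stationarity, (H.1) gives $\mathbb E|x_1-x_0|^2\le2\eta^2\mathbb E_\lambda\phi\le16\eta^2/d$. The transition operator is self-adjoint with spectrum in $[-1,1]$, and $1-t^T\le T(1-t)$ on that interval. Applying the spectral theorem to each coordinate function gives
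$$\mathbb E|x_T-x_0|^2\le T\,\mathbb E|x_1-x_0|^2\le16T\eta^2/d .$$
Together with (H.3), this proves (c). ∎
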